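# The Price of Directed Cuts: Size and Separation of k-Cardinality Tree Relaxations

Claude

*Autonomous unpublished manuscript*

Exact algorithms for the k-Cardinality Tree problem and for Steiner tree problems rely on the directed cut relaxation. On a graph with $n$ nodes and $m$ edges, its flow formulation has size $O(nm)$, and its separation takes $n$ maximum flows. We study whether the factor $n$ can be avoided.

We determine, up to logarithmic factors, the worst-case size of a weight-independent LP that is at least as strong as this relaxation. For fixed $\delta>0$, $m\ge n^{1+\delta}$, and $k$ between a large constant and $(1-\delta)n$, this size is $m\cdot\min\{n,k^2\}$. It drops to $mk$ if only a fixed fraction $\alpha\in(0,1)$ of each cut requirement has to be enforced. The lower bounds are unconditional and assume no symmetry. On complete graphs with $k=\lfloor n/2\rfloor$ the answer is $\Theta(n^3)$. In the corresponding parameter range, we also show that Wong's flow formulation of the Steiner tree problem has optimal worst-case size up to a constant factor.

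Finally, assuming the Strong Exponential Time Hypothesis, we show that deciding whether a fractional solution violates a directed cut constraint takes time $n^{2-o(1)}$, even on graphs of maximum degree 3.

Additional Key Words and Phrases: k-Cardinality tree, Steiner tree, bidirected cut relaxation, extended formulation, nonnegative rank, separation

## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, edge weights $w$, and an integer $k$. The task is to find a lightest subtree with exactly $k$ edges.

Fischetti et al. [1994] modeled the KCT with generalized subtour elimination constraints (GSEC). Chimani et al. [2009] gave an equally strong model based on directed cuts (DCUT) and solved the standard benchmark instances with it. The same constraints underlie the exact algorithms for the Steiner tree problem [Wong 1984; Koch and Martin 1998] and for its prize-collecting version [Ljubić et al. 2006].

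There are two standard ways to handle these exponentially many constraints, and both cost a factor $n$. The multi-commodity flow formulation (MCF) has one commodity per node and size $O(nm)$. Chimani et al. consider it too large for practical use. The alternative is separation, for which they need up to $n$ maximum flows per round. This raises two questions. Is there a substantially smaller LP of the same strength? Is there a substantially faster separation algorithm?

For spanning trees, the size question is classical. The formulation of Martin [1991] has size $O(n^3)$ on the complete graph, and the dimension gives a lower bound of $\Omega(n^2)$; see [Aprile et al. 2021] for a discussion. Khoshkhah and Theis [2017] showed that rectangle covering, the usual lower bound technique, cannot give more than $O(n^2\log n)$ there. For the non-spanning relaxations, we know of no earlier lower bound of larger order than the dimension.

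In the spanning case, separation is a directed minimum cut problem, which was recently solved in almost-linear time [Fleischmann et al. 2026]. In contrast, computing the maximum flow values from one source to all other nodes is conditionally hard [Abboud et al. 2018; Krauthgamer and Trabelsi 2018]. DCUT separation lies between these problems, since it only asks whether each flow value equals the in-capacity of its sink.

In this paper we answer both questions. Fix $\delta>0$, and let $m\ge n^{1+\delta}$ and $k_0\le k\le(1-\delta)n$ for a sufficiently large constant $k_0$. An LP may depend arbitrarily on $G$ and $k$, but not on the weights. In the worst case over $G$, the following holds.

— The smallest LP that is at least as strong as DCUT has size $m\cdot\min\{n,k^2\}$, up to logarithmic factors. Once $k$ exceeds $\sqrt n$ by a suitable polylogarithmic factor, MCF is optimal up to a constant factor. For $k$ well below $\sqrt n$ we construct a smaller formulation.

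— Suppose that each cut only has to carry a fixed fraction $\alpha\in(0,1)$ of its requirement. Then the smallest size lies between $\Omega(mk)$ and $O(mk\log n)$. Here $k_0$ and the hidden constants also depend on $\alpha$.

The complete graph is a worst case for both statements. The second lower bound carries over to the Steiner tree problem, where it matches the formulation of Wong [1984]. For graphs of maximum degree 4 and $k=\lfloor n/2\rfloor$ we obtain the bound $n^{2-\varepsilon}$ for every $\varepsilon>0$. For separation we rule out time $O(n^{2-\varepsilon})$ on graphs of maximum degree 3, assuming the Strong Exponential Time Hypothesis (SETH). Our lower bounds do not cover the spanning case $k=n-1$.

Section 2 defines the relaxations. Section 3 presents the smaller formulations, and Section 4 proves the lower bounds. We treat the Steiner tree problem in Section 5 and separation in Section 6.

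## 2. DIRECTED CUT RELAXATIONS

### 2.1 DCUT and GSEC

We use the notation of Chimani et al. [2009]. Let $A$ contain both orientations of every edge. Add an artificial root $r$ and the arcs $A_r=\{(r,v)\mid v\in V\}$. For $S\subseteq V$, let $\delta^-(S)$ be the set of arcs of $A\cup A_r$ that enter $S$, and let $E(S)$ be the set of edges inside $S$. We write $x(B)=\sum_{a\in B}x_a$ and $[N]=\{1,\dots,N\}$.

The DCUT relaxation has variables $x_a,y_v\in[0,1]$ and the constraints

$$x(A)=k,\qquad x(A_r)=1, \tag{1}$$
$$x(\delta^-(v))=y_v\qquad\forall v\in V, \tag{2}$$
$$x_{uv}+x_{vu}\le y_u\qquad\forall (u,v)\in A, \tag{3}$$
$$x(\delta^-(S))\ge y_t\qquad\forall S\subseteq V,\ \forall t\in S. \tag{4}$$

Constraints (1)–(3) form the initial LP of their Branch-and-Cut algorithm. The constraints (4) are the *dcut-constraints*.

Put $z_{\{u,v\}}=x_{uv}+x_{vu}$. By (2) we have $x(\delta^-(S))=y(S)-z(E(S))$. For $0<\alpha\le1$, let $\mathcal P_\alpha$ be the set of all $(z,y)\in[0,1]^{E}\times[0,1]^V$ with

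$$z(E)=k,\qquad y(V)=k+1,\qquad z_e\le y_v\quad\forall e\in E,\ \forall v\in e, \tag{5}$$
$$y(S)-z(E(S))\ge\alpha\, y_t\qquad\forall S\subseteq V,\ \forall t\in S. \tag{6}$$

Then $\mathcal P_1$ is the GSEC polytope. It is the projection of both DCUT and MCF [Chimani et al. 2009, Theorems 3.1 and 3.3].

### 2.2 The Size of a Formulation

*Definition 2.1.* A *formulation* for $(G,k)$ is a polyhedron $Q$ of any dimension, together with an affine map $\pi$ into $\mathbb R^E$, such that $\pi(Q)$ contains the incidence vector of every subtree with $k$ edges. Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted. The formulation is *$\alpha$-strong* if

$$\inf\{w^Tz\mid z\in\pi(Q)\}\ \ge\ \min\{w^Tz\mid (z,y)\in\mathcal P_\alpha\}\qquad\forall w\in\mathbb R^E_{\ge0}.$$

We denote the minimum size of an $\alpha$-strong formulation by $\mathrm{size}_\alpha(G,k)$.

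Thus a formulation is 1-strong if its bound is never worse than that of DCUT. It need not have node or arc variables, and it may be strictly stronger than DCUT. MCF shows that $\mathrm{size}_\alpha(G,k)\le\mathrm{size}_1(G,k)=O(nm)$.

The *nonnegative rank* $\mathrm{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. We need the easy direction of the factorization theorem of Yannakakis [1991].

LEMMA 2.2. *Let $Q$ be a polyhedron described by $R$ inequalities and any number of equations. Let $q_j$ be points of $Q$, and let $\psi_i$ be affine functions that are nonnegative on $Q$. Then the matrix $(\psi_i(q_j))$ has nonnegative rank at most $R+1$.*

PROOF. By Farkas' lemma, each $\psi_i$ agrees on $Q$ with a nonnegative combination of the $R$ slacks and the constant 1. Evaluate these identities at the points $q_j$. □

## 3. FORMULATIONS WITH FEWER COMMODITIES

A tree uses only $k+1$ of the $n$ commodities of MCF. We therefore let several nodes share a commodity.

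For $W\subseteq V$, let $\mathcal C(W)$ be the cone of all $(x,y)\ge0$ that admit a flow $0\le f\le x$ with net inflow $y_v$ at each $v\in W$ and net inflow 0 at each $v\in V\setminus W$. This description has $O(m)$ inequalities. The cone has two properties.

(C1) If $t\in S\cap W$, then $x(\delta^-(S))\ge y_t$ is valid for $\mathcal C(W)$.

(C2) Let $x$ be the incidence vector of an arborescence rooted at $r$. Let $y\ge0$ be such that its restriction to $W$ is zero or the unit vector of a node of the arborescence. Then $(x,y)\in\mathcal C(W)$.

Both formulations below project into $\mathcal P_\alpha$ itself. Their guarantees therefore extend to negative weights and to node weights.

### 3.1 Exact Cut Constraints

We combine two-level hashing [Fredman et al. 1984] with disjunctive programming. Hash families were used to build extended formulations by Kaibel et al. [2012].

THEOREM 3.1. *For every connected graph $G$ and $2\le k<n$,*
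$$\mathrm{size}_1(G,k)=O\big(m\cdot\min\{n,\ k^2\log^5 n\}\big).$$

PROOF. Let $B=\lceil\log_2(k+1)\rceil+1$, and fix a set of $k+1$ nodes. A random map $V\to[k+1]$ sends more than $B$ of them to a common value with probability at most $(k+1)/(B+1)!\le1/2$. By a union bound, there is a family $\mathcal H$ of $O(k\log n)$ maps such that, for every set of $k+1$ nodes, some map in $\mathcal H$ sends at most $B$ of them to each value.

Similarly, a random map $V\to[B^2]$ is injective on a given set of at most $B$ nodes with probability at least $1/2$. So there is a family $\mathcal H'$ of $O(B\log n)$ maps that contains an injective map for every such set.

With $\sum$ denoting the Minkowski sum, define

$$\mathcal C^*=\sum_{g\in\mathcal H}\ \bigcap_{j\in[k+1]}\ \sum_{g'\in\mathcal H'}\ \bigcap_{j'\in[B^2]}\mathcal C\big(g^{-1}(j)\cap g'^{-1}(j')\big).$$

Our formulation consists of (1)–(3), the variable bounds, and $(x,y)\in\mathcal C^*$. Sums and intersections only require additional variables and equations. The size is therefore $O(|\mathcal H|\,k\,|\mathcal H'|\,B^2m)=O(mk^2\log^5n)$.

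A sum of cones contains each summand. By the choice of $\mathcal H$ and $\mathcal H'$ and by (C2), every tree with $k$ edges, oriented away from a root arc, lies in $\mathcal C^*$.

A homogeneous inequality is valid for a sum if it is valid for all summands. It is valid for an intersection if it is valid for one member. Given $t\in S$, choose $j=g(t)$ and $j'=g'(t)$. Then (C1) shows that (4) is valid for $\mathcal C^*$.

The bound $O(nm)$ is attained by MCF. □

### 3.2 Weakened Cut Constraints

If a small loss is allowed in (4), an expander can replace the hash families.

THEOREM 3.2. *For every connected graph $G$, $2\le k<n$, and $0<\alpha<1$,*
$$\mathrm{size}_\alpha(G,k)=O\big((1-\alpha)^{-2}\,mk\log n\big).$$

PROOF. Let $\varepsilon=1-\alpha$, $d=\lceil4\varepsilon^{-1}\log_2n\rceil$, $d_0=\lfloor\varepsilon d\rfloor$, and $B=\lceil4e(k+1)/\varepsilon\rceil$. Choose random maps $g_1,\dots,g_d:V\to[B]$. The *cells* of a node $v$ are the $d$ pairs $(j,g_j(v))$.

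A given set of $u\le k+1$ nodes has fewer than $(d-d_0)u$ distinct cells with probability at most

$$\binom{du}{d_0u}\Big(\frac{k+1}{B}\Big)^{d_0u}\le2^{-d_0u}\le n^{-2u}.$$

We can therefore fix maps for which this happens for no such set. By Hall's theorem, any $k+1$ nodes can then be assigned $d-d_0\ge\alpha d$ of their own cells each, with no cell assigned twice.

Take (1)–(3) and the variable bounds, and add vectors $y^1,\dots,y^d\in\mathbb R^V_{\ge0}$ with

$$(x,y^j)\in\mathcal C(g_j^{-1}(i))\quad\forall j\in[d],\ i\in[B],\qquad\qquad\sum_jy^j_v\ge\alpha d\,y_v\quad\forall v\in V.$$

For a tree, set $y^j_v=1$ if the $j$-th cell of $v$ is assigned to $v$, and $y^j_v=0$ otherwise. This is feasible by (C2). Conversely, (C1) gives $d\cdot x(\delta^-(S))\ge\sum_jy^j_t\ge\alpha d\,y_t$ for all $t\in S$. The size is $O(dBm)$. □

## 4. LOWER BOUNDS

We first reduce the problem to the nonnegative rank of a matrix that counts components. We then construct the graphs and bound this rank in two ways.

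### 4.1 From Formulations to Matrices

Let $\mathcal T$ be a family of subtrees of a graph $G_0=(V_0,E_0)$. Write $\mathrm{comp}(T,S)$ for the number of components of the forest that $T$ induces on $S\cap V(T)$. Define

$$M_\alpha\big((S,t),T\big)=\mathrm{comp}(T,S)-\alpha\cdot\mathbf 1[t\in V(T)]\qquad(t\in S\subseteq V_0,\ T\in\mathcal T).$$

This is the slack of $T$ in (6).

LEMMA 4.1. *Suppose that all trees in $\mathcal T$ contain a common node $o$ and have at most $\kappa=\lfloor(k+1)/2\rfloor$ nodes. Then $G_0$ can be extended by at most $|V_0|+k+2$ nodes and equally many edges so that every connected graph $G$ containing the extension satisfies*
$$\mathrm{size}_\alpha(G,k)\ge\mathrm{rk}_+(M_\alpha)-1.$$

PROOF. Attach a path with $\kappa$ new nodes to $o$, and extend each tree along this path to exactly $\kappa$ nodes. Next, give every node $v$ a new pendant *twin* $v'$, and add to each tree the twins of its nodes. If $k+1$ is odd, attach one more node $o''$ to $o'$ and add it to every tree. All trees now have $k$ edges.

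Let $L\subseteq\mathbb R^E$ be the affine hull of their incidence vectors. Let $(Q,\pi)$ be $\alpha$-strong, and consider $z\in\pi(Q)\cap L$. By Definition 2.1 and the separating hyperplane theorem, $z\ge\bar z$ for some $(\bar z,y)\in\mathcal P_\alpha$. Since $z(E)=k=\bar z(E)$, we have $z=\bar z$.

On $L$ we have $\sum_vz_{vv'}=\kappa$, and $z_{o'o''}=1$ if $o''$ exists. By (5), $y_v\ge z_{vv'}$, $y_{v'}\ge z_{vv'}$, and $y_{o''}\ge1$ if $o''$ exists. These lower bounds add up to $k+1=y(V)$, so all of them are tight. By (6), the linear functions

$$\sum_{v\in S}z_{vv'}-z(E(S))-\alpha z_{tt'}\qquad(t\in S\subseteq V_0)$$

are therefore nonnegative on $\pi(Q)\cap L$. Their values at the extended trees are the entries of $M_\alpha$. Apply Lemma 2.2 to $Q\cap\pi^{-1}(L)$. □

### 4.2 The Graphs

The construction has three constant parameters $s\ge2$, $D\ge1$, and $\ell_0>D$. Put $\ell=s\ell_0$, and divide $[\ell]$ into $s$ *blocks* of $\ell_0$ positions each. The growing parameters are primes $b>s$ and $q\ge\ell_0$ with $q^{D+1}\ge b$, and positive integers $h_0\le b$ and $N$.

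Assign to each $u\in\mathbb F_b$ its own polynomial of degree at most $D$ over $\mathbb F_q$. Its values at $\ell_0$ fixed points form the *codeword* of $u$. Distinct codewords agree in at most $D$ positions.

The graph $G_0$ has three kinds of nodes.

— The *ports* are the elements of $[\ell]\times\mathbb F_q$.

— The *base nodes* are the elements of $[s]\times\mathbb F_b$. The base node $(j,u)$ is adjacent to the $\ell_0$ ports that spell the codeword of $u$ in the positions of block $j$.

— The *clients* $t_0,t_1,\dots,t_N$ are adjacent to all ports.

For $u\in\mathbb F_b$ and $0\le v<h_0$, we also add the path through the base nodes $(j,u+jv)$, $j=1,\dots,s$. We call these $h=bh_0$ paths *lines*. Two distinct lines share at most one node. A line $a$ has one adjacent port $P_c(a)$ in each position $c\in[\ell]$. We write $P_J(a)=\{P_c(a)\mid c\in J\}$.

*Trees.* Let $a$ be a line and $\sigma$ a partial map from $[N]$ to $[\ell]$. The tree $T(a,\sigma)$ consists of $a$, its $\ell$ ports, the leaf $o=t_0$ attached to $P_1(a)$, and a leaf $t_i$ attached to $P_{\sigma_i}(a)$ for each $i$ in the domain of $\sigma$.

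*Cuts.* Let $i\in[N]$, and let $U$ be a set of ports. The row $(i,U)$ is the pair $(S,t_i)$, where $S$ consists of $t_i$, the set $U$, and all base nodes adjacent to $U$.

The *pattern* $p=U|_a\in\{0,1\}^\ell$ has $p_c=1$ if and only if $P_c(a)\in U$. Let $\rho(p)$ be the number of maximal runs of consecutive nonzero blocks of $p$. The base nodes and ports of $T(a,\sigma)$ that lie in $S$ form $\rho(p)$ components. If $t_i$ belongs to the tree, it forms a further component exactly when its port is outside $U$. Hence, for $i$ in the domain of $\sigma$,

$$M_\alpha\big((i,U),(a,\sigma)\big)=\varphi(U|_a,\sigma_i),\qquad\text{where}\quad\varphi(p,c)=\rho(p)+1-p_c-\alpha. \tag{7}$$

For all other $i$ the entry is $\rho(U|_a)$.

The term $\rho$ does not depend on the client, so the ordinary rank of this matrix is small. We will show that a nonnegative factorization cannot share this term among the clients.

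### 4.3 Weakened Cut Constraints

For $J\subseteq[\ell]$, let $\chi_J(p)=(-1)^{\sum_{c\in J}p_c}$. Call $J$ *high* if it has more than $D$ elements in at least two blocks, and *low* otherwise. A function on $\{0,1\}^\ell$ is *low* if it is a linear combination of the $\chi_J$ with $J$ low.

If $J$ is high, then $P_J(a)$ determines two base nodes of $a$, and hence $a$ itself. Therefore

$$\text{the sets }P_J(a),\text{ over all high }J\text{ and all lines }a,\text{ are pairwise distinct.} \tag{8}$$

Let $\mathcal K$ be the cone of all functions of the form

$$(p,c)\mapsto\xi(p)+\zeta_c(p),$$

where $\xi\ge0$ is arbitrary and $\zeta_1,\dots,\zeta_\ell\ge0$ are low. This cone is polyhedral and hence closed.

We show that $\varphi\notin\mathcal K$, and that a factorization with few terms would put $\varphi$ close to $\mathcal K$. The general strategy of replacing an arbitrary LP by low-degree certificates is due to Chan et al. [2016]. The next lemma uses symmetrization, as in the degree bounds of Nisan and Szegedy [1994].

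LEMMA 4.2. *Let $0<\alpha\le1$, $D\ge1$, and $s=\lceil6/\alpha\rceil$. If $\ell_0$ is large enough in terms of $\alpha$ and $D$, then $\varphi\notin\mathcal K$.*

PROOF. Suppose that $\varphi(p,c)=\xi(p)+\zeta_c(p)$ as above. The function

$$\zeta(p)=\zeta_c(p)+p_c=\rho(p)+1-\alpha-\xi(p)$$

is low and does not depend on $c$. It satisfies

$$\max_cp_c\ \le\ \zeta(p)\ \le\ \rho(p)+1-\alpha. \tag{9}$$

Let $\Gamma(x_1,\dots,x_s)$ be the expectation of $\zeta$ when the bits are independent and those in block $j$ equal 1 with probability $x_j$. Then $0\le\Gamma\le s+1$ on $[0,1]^s$. Since $\zeta$ is low, $\Gamma$ is a linear combination of products $\prod_j(1-2x_j)^{d_j}$ in which at most one exponent exceeds $D$.

Take the points $\theta_0=\theta\in(0,1/D)$ and $\theta_i=i/D$ for $i\in[D]$. Lagrange interpolation gives coefficients $\lambda_0,\dots,\lambda_D$ such that the functional

$$\mathcal E(F)=\sum_i\lambda_iF(\theta_i)$$

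equals $F(0)$ for all polynomials $F$ of degree at most $D$. As $\theta\to0$, we have $\lambda_0\to1$ and $\lambda_i\to0$ for $i\ge1$.

For $B\subseteq[s]$, obtain the number $\gamma(B)$ from $\Gamma$ by applying $\mathcal E$ in each variable $x_j$ with $j\in B$ and setting the other variables to 0. The contribution of each product above depends on the membership of at most one index in $B$. Hence

$$\gamma([s])=\gamma(\emptyset)+\sum_{j=1}^s\big(\gamma(\{j\})-\gamma(\emptyset)\big). \tag{10}$$

Let $\varepsilon=\alpha/4$. Since $0\le\Gamma\le s+1$, we can fix $\theta$, depending only on $\alpha$ and $D$, so that $|\gamma(B)-\Gamma(\theta\mathbf 1_B)|\le\varepsilon$ for all $B$. Then let $\ell_0$ be so large that $s(1-\theta)^{\ell_0}\le\varepsilon$.

By (9), we have $0\le\gamma(\emptyset)=\zeta(0)\le1-\alpha$ and $\gamma(\{j\})\ge1-2\varepsilon$. So (10) yields

$$\gamma([s])\ge s(\alpha-2\varepsilon)\ge3.$$

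On the other hand, $\rho(p)$ is at most one plus the number of zero blocks. Thus (9) gives $\gamma([s])\le2+2\varepsilon<3$, a contradiction. □

PROPOSITION 4.3. *With $s$ and $\ell_0$ fixed as in Lemma 4.2, the matrix (7), restricted to total maps $\sigma$, has nonnegative rank $\Omega(Nh)$. The constant depends only on $\alpha$ and $D$.*

PROOF. Write the matrix as $\sum_{\tau=1}^Rf_\tau(i,U)\,g_\tau(a,\sigma)$ with nonzero nonnegative factors. Scale them so that $\max f_\tau=1$. Then $g_\tau\le s+1$.

Let $U$ and $\sigma$ be uniformly random, and define

$$\bar f_{\tau ia}(p)=\mathbb E\big[f_\tau(i,U)\ \big|\ U|_a=p\big],\qquad\bar g_{\tau ia}(c)=\mathbb E\big[g_\tau(a,\sigma)\ \big|\ \sigma_i=c\big].$$

Their means are $\mu_{\tau i}=\mathbb Ef_\tau(i,U)$ and $\nu_{\tau a}=\mathbb Eg_\tau(a,\sigma)$. For every pair $(i,a)$,

$$\varphi(p,c)=\sum_\tau\bar f_{\tau ia}(p)\,\bar g_{\tau ia}(c). \tag{11}$$

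Split $\bar f_{\tau ia}=\bar f^{\rm low}+\bar f^{\rm high}$ according to its expansion in the $\chi_J$. Let $e_{\tau ia}=\|\bar f^{\rm high}\|_2$ and $e'_{\tau ia}=\|\bar g_{\tau ia}-\nu_{\tau a}\|_2$, where the norms refer to the uniform distributions.

The coefficient of $\chi_J$ in $\bar f_{\tau ia}$ is the Fourier coefficient of $f_\tau(i,\cdot)$ at the port set $P_J(a)$. For high $J$ these sets are distinct by (8). Also, the functions $\bar g_{\tau ia}(\sigma_i)-\nu_{\tau a}$, $i\in[N]$, are the projections of $g_\tau(a,\cdot)$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\sum_ae_{\tau ia}^2\le\mu_{\tau i},\qquad\qquad\sum_i(e'_{\tau ia})^2\le(s+1)\,\nu_{\tau a}. \tag{12}$$

Consider one summand $\bar f\bar g$ of (11), and drop the indices. We have $\bar f\le2^\ell\mu$ and $\bar g\le\ell\nu$. The summand has two approximations in $\mathcal K$.

— The function $\bar f(p)\,\nu$ does not depend on $c$. Its error in the maximum norm is at most $2^\ell\sqrt\ell\,\mu e'$.

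— The function $\big(\bar f^{\rm low}(p)+\|\bar f^{\rm high}\|_\infty\big)\,\bar g(c)$ is nonnegative and low for each $c$. Its error is at most $2^{1+\ell/2}\ell\,e\nu$.

The smaller error is at most the geometric mean of the two, which is $C(\mu\nu ee')^{1/2}$ for a constant $C=C(\ell)$.

Let $\Delta$ be the distance from $\varphi$ to $\mathcal K$ in the maximum norm. By Lemma 4.2, it is a positive constant. The distance to a convex cone is subadditive. Applying this to (11) and summing over all pairs $(i,a)$, we obtain

$$\Delta Nh\ \le\ C\sum_\tau\sum_{i,a}\big(\mu_{\tau i}\,\nu_{\tau a}\,e_{\tau ia}\,e'_{\tau ia}\big)^{1/2}.$$

Put $X_\tau=(\sum_i\mu_{\tau i})(\sum_a\nu_{\tau a})$. By two applications of the Cauchy–Schwarz inequality and by (12), the inner sum is at most

$$X_\tau^{1/2}\Big(\sum_{i,a}e_{\tau ia}^2\Big)^{1/4}\Big(\sum_{i,a}(e'_{\tau ia})^2\Big)^{1/4}\le(s+1)^{1/4}X_\tau^{3/4}.$$

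Taking means in (11) shows that $\sum_\tau X_\tau\le(s+1)Nh$. Hölder's inequality now gives

$$\Delta Nh\le C(s+1)\,R^{1/4}(Nh)^{3/4}.$$

Hence $R\ge\big(\Delta/(C(s+1))\big)^4\,Nh$. □

### 4.4 Exact Cut Constraints

For $\alpha=1$ the matrix has many zeros, and trees with about $\sqrt N$ clients suffice. The counting below resembles the quadratic lower bound for cover-free families [D'yachkov and Rykov 1982]. A similar gap between $k$ and $k^2$ separates two-sided from one-sided error in membership data structures [Buhrman et al. 2002].

We use Bonami's hypercontractive inequality [O'Donnell 2014, Chapter 9]. For a real function $f$ on a Boolean cube and $0<\eta\le1$, it states that $\sum_J\eta^{|J|}\hat f(J)^2\le\|f\|_{1+\eta}^2$. If $0\le f\le1$ has mean $\mu\ge e^{-\Lambda}$ with $\Lambda\ge1$, the choice $\eta=1/\Lambda$ gives

$$\sum_{|J|=\ell}\hat f(J)^2\le e^2\Lambda^\ell\mu^2. \tag{13}$$

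PROPOSITION 4.4. *Let $\alpha=1$, $s=2$, $\ell_0=D+1$, and $4\le K\le N$. The matrix of Section 4.2, restricted to maps $\sigma$ whose domain has at most $K$ elements, has nonnegative rank*
$$\Omega\Big(h\cdot\min\Big\{N,\ \frac{K^2}{\log^{\ell+2}(Nh)}\Big\}\Big).$$
*The constant depends only on $D$.*

PROOF. Now $\varphi(p,c)=\mathbf 1[p\ne0]-p_c$, and all entries of the matrix are 0 or 1. Take a factorization $\sum_{\tau=1}^Rf_\tau g_\tau$, scaled so that $0\le f_\tau,g_\tau\le1$. We may assume $R\le Nh$. Put

$$\varepsilon=2^{-\ell-2},\qquad\Lambda=\ln(4Nh/\varepsilon),\qquad\lambda=\lceil\ell\Lambda\rceil.$$

*Heavy terms.* Let $\mu_{\tau i}$ be the mean of $f_\tau(i,\cdot)$. Let $\beta_{\tau ia}\le\mu_{\tau i}$ be the absolute value of its Fourier coefficient at $P_{[\ell]}(a)$. Call $\tau$ *heavy* for $(i,a)$ if $\beta_{\tau ia}\ge\varepsilon\mu_{\tau i}$ and $\mu_{\tau i}\ge\varepsilon/R$.

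The function $\varphi(\cdot,c)$ has mean at most 1, and its coefficient at $\chi_{[\ell]}$ has absolute value $2^{-\ell}=4\varepsilon$. So for every column $(a,\sigma)$ with $i$ in the domain of $\sigma$,

$$\sum_\tau\mu_{\tau i}\,g_\tau(a,\sigma)\le1,\qquad\sum_\tau\beta_{\tau ia}\,g_\tau(a,\sigma)\ge4\varepsilon.$$

The terms that are not heavy contribute at most $2\varepsilon$ to the second sum. Hence

$$\sum_{\tau\text{ heavy for }(i,a)}\mu_{\tau i}\,g_\tau(a,\sigma)\ge2\varepsilon. \tag{14}$$

Let $n_{\tau i}$ be the number of lines $a$ such that $\tau$ is heavy for $(i,a)$. The sets $P_{[\ell]}(a)$ are distinct, so Bessel's inequality and (13) give

$$n_{\tau i}\,\mu_{\tau i}\le\varepsilon^{-2},\qquad n_{\tau i}\le e^2\Lambda^\ell\varepsilon^{-2}. \tag{15}$$

*Terms shared by several clients.* Let $I_\tau=\{i\mid f_\tau(i,\cdot)\not\equiv0\}$. Fix a line $a$ and an index $i'\in I_\tau$, and choose $U$ with $f_\tau(i',U)>0$. Every pattern $p$ has a position $c$ with $\varphi(p,c)=0$. Take such a position for $p=U|_a$. Then $\sigma_{i'}=c$ forces $g_\tau(a,\sigma)=0$. Consequently, if $\sigma$ is uniformly random on a fixed domain $W$ with $|W|\le K$, then

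$$\mathbb E\,g_\tau(a,\sigma)\le(1-1/\ell)^{|I_\tau\cap W|}. \tag{16}$$

Call $\tau$ *wide* if $|I_\tau|>64\lambda N/K$. There is a set $W_0\subseteq[N]$ of size at most $K/2$ that contains at least $\lambda$ elements of $I_\tau$ for every wide $\tau$. To see this, include each index independently with probability $K/(8N)$. The size condition fails with probability at most $1/4$. By the Chernoff bound, each of the other conditions fails with probability at most $e^{-\lambda}\le1/(4R)$.

*Counting.* For a pair $(i,a)$, let $Y_{ia}$ be the number of heavy terms that are not wide, and let

$$X_{ia}=\sum_{\tau\text{ heavy for }(i,a)}\mu_{\tau i}\,(1-1/\ell)^{|I_\tau|}.$$

We claim that $X_{ia}\ge\varepsilon$ or $Y_{ia}>K/(4\lambda)$.

Suppose that $Y_{ia}\le K/(4\lambda)$. Form $W$ from $W_0\cup\{i\}$ by adding $\min\{|I_\tau|,\lambda\}$ elements of $I_\tau$ for each heavy term that is not wide. Then $|W|\le K$, and $|I_\tau\cap W|\ge\min\{|I_\tau|,\lambda\}$ for every heavy term. Average (14) over all $\sigma$ with domain $W$. By (16),

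$$2\varepsilon\le X_{ia}+R(1-1/\ell)^\lambda\le X_{ia}+\varepsilon/4.$$

This proves the claim.

A term can be heavy for $(i,a)$ only if $i\in I_\tau$. So (15) gives

$$\sum_{i,a}X_{ia}\le\varepsilon^{-2}\sum_\tau|I_\tau|(1-1/\ell)^{|I_\tau|}\le\frac{\ell R}{\varepsilon^2},\qquad\quad\sum_{i,a}Y_{ia}\le R\cdot\frac{64\lambda N}{K}\cdot\frac{e^2\Lambda^\ell}{\varepsilon^2}.$$

Together with the claim, this yields $Nh=O(R)+O(RN\Lambda^{\ell+2}/K^2)$, and the proposition follows. □

### 4.5 The Resulting Bounds

THEOREM 4.5. *Fix $0<\delta<1$ and $0<\alpha\le1$. There are constants $c,\gamma,k_0>0$ with the following property. Whenever $n^{1+\delta}\le m\le\binom n2$ and $k_0\le k\le(1-\delta)n$, there are connected graphs $G$ and $G'$ with $n$ nodes and $m$ edges such that*

$$\mathrm{size}_\alpha(G,k)\ge c\,mk,\qquad\qquad\mathrm{size}_1(G',k)\ge c\,m\cdot\min\{n,\ k^2/\log^\gamma n\}.$$

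PROOF. Let $D=\lceil2/\delta\rceil$. Choose $s$ and $\ell_0$ as in Proposition 4.3 for $G$, and as in Proposition 4.4 for $G'$. Since $n>k\ge k_0$, we may assume that $n$ is large. Choose primes

$$q\in\big[n^{\delta/2},\,2n^{\delta/2}\big],\qquad b\in\Big[\frac{\delta n}{12s},\,\frac{\delta n}{6s}\Big],$$

and let $h_0=\min\{b,\lfloor m/(2sb)\rfloor\}$. Then $h=\Omega(m)$, and the lines use at most $m/2$ edges. Put

$$K=\min\big\{\lfloor(k+1)/2\rfloor-s-\ell-1,\ \lfloor\delta n/6\rfloor\big\}=\Omega(k).$$

For $G$, take $N=K$ and all total maps $\sigma$. For $G'$, take $N=\lfloor\delta n/6\rfloor$ and all maps whose domain has at most $K$ elements. In both cases the trees satisfy the hypothesis of Lemma 4.1.

The graph $G_0$ has at most $\delta n/3+o(n)$ nodes and at most $m/2+O(n^{1+\delta/2})$ edges. Its extension from Lemma 4.1 can therefore be completed to a connected graph with exactly $n$ nodes and $m$ edges. The two propositions give the stated bounds. □

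These bounds match Theorems 3.1 and 3.2 up to logarithmic factors. When $k^2\ge n\log^\gamma n$, the second bound matches MCF up to a constant factor. For $m=\binom n2$ we obtain the following.

COROLLARY 4.6. *Fix $\delta>0$. If $n^{1/2+\delta}\le k\le(1-\delta)n$, then $\mathrm{size}_1(K_n,k)=\Theta(n^3)$. If $\delta n\le k\le(1-\delta)n$, then $\mathrm{size}_\alpha(K_n,k)=\Theta(n^3)$ for every fixed $\alpha\in(0,1]$.*

The construction also adapts to graphs of bounded degree.

THEOREM 4.7. *For all $\varepsilon>0$ and $0<\alpha\le1$, there are arbitrarily large connected graphs $G$ of maximum degree 4 with $\mathrm{size}_\alpha(G,\lfloor n/2\rfloor)\ge n^{2-\varepsilon}$.*

PROOF. Let $\delta=\varepsilon/3$ and $D=\lceil1/\delta\rceil$. Use Proposition 4.3 with a large prime $b$, a prime $q\in[b^\delta,2b^\delta]$, $h_0=1$, and $N=b$. The nonnegative rank is $\Omega(b^2)$, and $G_0$ has $O(b^{1+\delta})$ edges.

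Replace each node $v$ by a path on $\deg(v)+1$ nodes. Attach the edges at $v$ to distinct nodes of this path, leaving one end free. In every tree and every set $S$, replace $v$ by its whole path. Let the free ends play the roles of $o$ and of the $t_i$. The numbers of components do not change, so neither does the matrix.

The new graph has maximum degree 3 and $n_0=O(b^{1+\delta})$ nodes. Apply Lemma 4.1 with $n=5n_0$ and $k=\lfloor n/2\rfloor$. The twins raise the maximum degree to 4. Attach the missing nodes as a path to a twin other than $o'$. The size is $\Omega(n^{2/(1+\delta)})$, which exceeds $n^{2-\varepsilon}$ for large $b$. □

## 5. APPLICABILITY TO THE STEINER TREE PROBLEM

Let $Z\subseteq V$ be a set of terminals. Goemans and Myung [1993] proved that, for nonnegative edge weights, the bidirected cut relaxation has the same optimum as the LP over

$$\mathcal P_Z=\{(z,y)\in[0,1]^E\times[0,1]^V\mid y_t=1\ \forall t\in Z,\ \ z(E)=y(V)-1,\ \text{ and (6) with }\alpha=1\}.$$

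The flow formulation of Wong [1984] attains this bound with size $O(m|Z|)$. We define formulations as in Definition 2.1, with the trees containing $Z$ in place of the trees with $k$ edges.

THEOREM 5.1. *Fix $0<\delta<1$. There are constants $c,k_0>0$ with the following property. Whenever $n^{1+\delta}\le m\le\binom n2$ and $k_0\le k\le(1-\delta)n$, there is a connected graph with $n$ nodes, $m$ edges, and $k$ terminals on which every formulation that is at least as strong as the bidirected cut relaxation, for all nonnegative weights, has size at least $c\,mk$.*

PROOF. Take the graph of Proposition 4.3 for $\alpha=1$, with $D,q,b,h_0$ as in Theorem 4.5 and $N=k-s-\ell-1$. The base nodes form $s$ classes and the ports form $\ell$ classes, according to their first coordinates. Every tree $T(a,\sigma)$ has exactly one node in each class.

For each class, add a *guard* adjacent to all nodes of that class, and attach the guards as leaves to every tree. Let $Z$ consist of the clients and the guards. Complete the graph to a connected graph with $n$ nodes and $m$ edges. For total $\sigma$, our trees contain $Z$ and have $k+s+\ell$ nodes. Let $L$ be the affine hull of their incidence vectors.

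Let $(Q,\pi)$ be a formulation as in the statement, and let $z\in\pi(Q)\cap L$. Then $z\ge\bar z$ for some $(\bar z,y)\in\mathcal P_Z$. For a terminal $t$, apply (6) to $V\setminus\{t\}$ and another terminal. Together with $\bar z(E)=y(V)-1$, this shows that $t$ has degree at least 1 in $\bar z$. Its degree in $z$ is 1. So $z$ and $\bar z$ agree on all edges at terminals.

For a node $v$ with guard $g$, constraint (6) for $\{g,v\}$ now gives $y_v\ge z_{gv}$. These lower bounds add up to 1 in each class. Hence

$$k+s+\ell\le y(V)=\bar z(E)+1\le z(E)+1=k+s+\ell.$$

It follows that $\bar z=z$ and that $y_v=z_{gv}$ for all base nodes and ports. The slacks of the rows $(i,U)$ are thus affine functions of $z$ that are nonnegative on $\pi(Q)\cap L$. Lemma 2.2 and Proposition 4.3 complete the proof. □

## 6. SEPARATION

We now consider the decision version of separation. The input is a graph, an integer $k$, and a point $(x,y)$ that satisfies (1)–(3) and the variable bounds. Its entries have a common denominator of $O(\log n)$ bits. The question is whether (4) holds.

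Regard $x$ as a vector of capacities, and call a node *saturable* if some flow from $r$ to that node fills all its ingoing arcs. By (2) and the max-flow min-cut theorem, (4) holds if and only if every node is saturable. Rooted digraphs with this property are known as *flames* [Lovász 1973]. With the maximum flow algorithm of Chen et al. [2022], the usual test takes time $nm^{1+o(1)}$.

In the *Orthogonal Vectors problem* we are given two lists $\mathcal A$ and $\mathcal B$, each with $N$ subsets of $[d]$. We ask whether some $a\in\mathcal A$ and some $t\in\mathcal B$ are disjoint. SETH implies that there is no $\varepsilon>0$ for which this problem can be solved in time $N^{2-\varepsilon}\,\mathrm{poly}(d)$ [Williams 2005].

THEOREM 6.1. *Assuming SETH, there is no $\varepsilon>0$ for which the separation problem can be decided in time $O(n^{2-\varepsilon})$, even on graphs of maximum degree 3.*

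PROOF. Take an Orthogonal Vectors instance. We may assume that all its sets are nonempty. We build an acyclic network with a hub $g$ and one node for each $a\in\mathcal A$, each $c\in[d]$, and each $t\in\mathcal B$. Its arcs are as follows.

| arc | capacity |
|---|---|
| $(r,a)$ | $1$ |
| $(a,c)$ for $c\in a$ | $1$ |
| $(r,g)$ | $Nd$ |
| $(g,c)$ | $N$ |
| $(c,t)$ for $c\in t$ | $N$ |
| $(g,t)$ | $N(d+1-\lvert t\rvert)$ |

The hub and the nodes $a$ are clearly saturable. So is each node $c$: it receives one unit through every $a\ni c$ and $N$ units through $g$.

The in-capacity of a node $t$ is $N(d+1)$, which is the total capacity leaving $r$. If some $a$ is disjoint from $t$, then no path leads from $a$ to $t$, and $t$ is not saturable.

Otherwise, route the unit of each $a$ to some $c\in a\cap t$. Use the hub to raise the inflow of every $c\in t$ to $N$ and to fill the arc $(g,t)$. The hub then sends

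$$(N|t|-N)+N(d+1-|t|)=Nd$$

units, so $t$ is saturable. Thus all nodes are saturable if and only if there is no disjoint pair.

To reduce the degrees, consider a node $v\ne r$ with ingoing arcs $e_1,\dots,e_p$ and outgoing arcs $e'_1,\dots,e'_{p'}$. Replace it by a directed path $v_1,\dots,v_{p+p'}$, where $e_j$ enters $v_j$ and $e'_j$ leaves $v_{p+j}$. The arc $(v_j,v_{j+1})$ gets the total capacity of $e_1,\dots,e_{\min\{j,p\}}$.

The new arcs do not restrict any flow through $v$. Hence $v_p$ is saturable exactly when $v$ was. In that case all $v_j$ are saturable, as we see by discarding or extending flow paths.

Let $x$ be the capacities divided by $N(d+1)$, with value 0 on all other arcs, and define $y$ by (2). Then $x(A_r)=1$ and $y\le1$. Constraint (3) holds because the network is acyclic and no arc exceeds the in-capacity of its tail in $V$.

The last node of the path of any $t\in\mathcal B$ has $y$-value 1. Attach a pendant node to one such node, by an arc whose value in $[0,1)$ makes $y(V)$ an integer $k+1$. The new node is saturable whenever its neighbor is, and now (1) holds as well.

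The underlying graph without $r$ has maximum degree 3 and $O(Nd)$ nodes. An $O(n^{2-\varepsilon})$ algorithm would therefore contradict SETH. □

A variant of this network applies to dense graphs.

THEOREM 6.2. *Triangle detection in a graph with $d$ nodes reduces, in time $O(d^2)$, to one separation problem with $O(d)$ nodes.*

PROOF. Let the graph have node set $[d]$ and $N\ge1$ edges. For each node, put the complement of its neighborhood into $\mathcal B$. Use the network above without the nodes $a$. Instead, for each edge $\{c,c'\}$ with $c<c'$, add one unit of capacity to both $(r,c)$ and $(c,c')$.

The hub and the nodes $c$ are again saturable. If every edge has an end in $t$, the node $t$ is saturable by the same routing as before. Otherwise, consider the set consisting of $g$, the node $t$, and all $c\in t$. Its in-capacity is $Nd$ plus the number of edges meeting $t$, which is less than $N(d+1)$.

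So some node is not saturable exactly when some neighborhood contains an edge. Normalize and add the pendant node as before, without reducing the degrees. □

A separation algorithm with running time $O(n^{3-\varepsilon})$ would thus detect triangles in the same time.

## 7. CONCLUSION

For $m\ge n^{1+\delta}$ and $n^{1/2+\delta}\le k\le(1-\delta)n$, the multi-commodity flow model has optimal worst-case size, up to a constant factor, among all weight-independent LPs of its strength. For $k$ well below $\sqrt n$, commodities can be shared without any loss. If a constant loss in the cut constraints is accepted, $O(k\log n)$ commodities suffice. Under SETH, the usual separation routine is also essentially optimal on sparse graphs.

Our size bounds do not apply to preprocessing that depends on the weights. The parameter $\alpha$ measures the loss in each constraint and not the loss in the objective value. The formulations of Section 3 have not been tested in practice.

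Two questions remain. Our constants deteriorate quickly as $\alpha\to0$, and the correct dependence on $\alpha$ is not determined. Moreover, our trees omit almost all base nodes, which is what allows the cuts to be chosen independently of the trees. Extending the bounds to spanning trees would need a further idea.
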